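# Limits of Balanced Sketching for Community Detection Under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-based community detection needs a small node sample in which every cluster is fairly represented. We determine how much adversarial noise this sampling step can tolerate. The graph is fully observed and has at most $r$ clusters of arbitrary sizes. Each node is adjacent to at least a fixed fraction $p\in(1/2,1)$ of its own cluster, and to at most a fraction $q<p-1/2$ of every other cluster. Balance up to a constant factor can be guaranteed if and only if $q=O(1/r)$. When $\kappa=qr$ is large and $q\le r^{-\epsilon}$, the optimal worst-case probability of obtaining such a sketch is $\exp(-\Theta(\kappa\log^2\kappa))$. In that range, the number of samples needed to meet every cluster lies between $r2^{\Omega(\kappa)}$ and $r\exp(O(\kappa\log^2\kappa))$, and our sampler runs in time $\exp(O(\kappa\log^2\kappa))\,\mathrm{poly}(N)$ on $N$ nodes. For $q=r^{-\epsilon}$, this exponent is optimal under the randomized Exponential Time Hypothesis, even if the sampler may choose which valid clustering to balance.

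## I. Introduction

A large graph can be clustered by sampling a few nodes, clustering this sketch, and extending the result to the other nodes. Small clusters are the main obstacle. Suppose there are $N$ nodes and $r$ clusters, the smallest of size $n_{\min}$. Uniform sampling then needs at least about $f=N/n_{\min}$ nodes, which can be arbitrarily large compared with $r$.

Rahmani, Beckus, Karimian, and Atia [1] address this by sampling nodes in inverse proportion to their degrees. In the Stochastic Block Model (SBM), each cluster then receives probability $\Omega(1/r)$, provided that the inter-cluster density satisfies $q=O(1/f)$. In this *small-$q$ regime*, their sketch size is nearly independent of $N$. However, the condition becomes more restrictive exactly when balancing is most needed.

We ask how far the regime can be extended by any sampler. Their balance guarantee needs only bounds on the density between each node and each cluster (Remark 1). We take these bounds as the model, and let an adversary choose the edges.

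### A. Contributions

We show that the governing parameter is $\kappa=qr$, rather than $qf$. For fixed $p\in(1/2,1)$ and $q<p-1/2$, we give a sampler whose balance guarantee depends on neither $N$ nor $f$. We then give three converses that apply even to samplers which read the entire graph. Table I summarizes the results.

**Table I.** Worst-case limits. The last three rows assume that $\kappa$ is large and $q\le r^{-\epsilon}$ for a fixed $\epsilon\in(0,1)$. The last converse assumes $q=r^{-\epsilon}$ and the randomized Exponential Time Hypothesis (rETH).

| Quantity | Achievable | Converse |
|---|---|---|
| Noise allowing constant-factor balance | $q=O(1/r)$ | $q=O(1/r)$ is necessary |
| Probability of constant-factor balance | $e^{-O(\kappa\log^2\kappa)}$ | $e^{-\Omega(\kappa\log^2\kappa)}$ |
| Samples to meet all clusters with probability $1/2$ | $re^{O(\kappa\log^2\kappa)}$ | $r2^{\Omega(\kappa)}$ |
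| Time to balance some valid clustering, up to $\mathrm{poly}(N)$ | $e^{O(\kappa\log^2\kappa)}$ | $e^{\Omega(\kappa\log^2\kappa)}$ |

Only the third row leaves a gap in the order of the exponent. The converses concern adversarial graphs and are not lower bounds for the SBM. We do not treat partial observations.

**Paper organization:** Section II reviews earlier work and defines the model. Section III develops the sampler, Section IV gives the information-theoretic limits, and Section V treats running time. Section VI concludes, and the appendices contain the proofs.

## II. Background and Related Work

### A. Sampling and Small Clusters

Node sketches for the SBM are analyzed in [1], [2]. Another way to reach small clusters is to remove the large ones first, as in [3], [4]. We use this peeling idea. The guarantees in these works rely on random edges.

### B. Deterministic Noise

Jalali et al. [5] prove exact recovery by low rank plus sparse decomposition when disagreement ratios are of order $1/f$. The closest model to ours is that of Jalali and Srebro [6]. Their guarantee requires $\max\{1-p,q\}<1/(r+1)$ together with a condition on the cluster sizes. They also show that the disagreement minimizer can be wrong at noise of order $1/r$. We allow constant internal noise and arbitrary sizes, and quantify what is possible beyond that noise level.

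Our communities are the $(\alpha,\beta)$-clusters of Mishra et al. [7], who study their overlaps. A single community can be found in quasi-polynomial time [8], [9], and Rubinstein [10] gives nearly matching hardness. Returning a list of clusterings was proposed by Balcan, Blum, and Vempala [11].

Balcan et al. [9] recover a community by sampling, voting, and purifying. Applying their method $r$ times, always to the largest remaining cluster, yields a list of size $\exp(O(r\log^2r))$. This is the best bound that we can derive directly from earlier methods, and it remains preferable for constant $q$. For $q\le r^{-\epsilon}$, we replace $r$ by $qr+2$ in it and show that the result is optimal. In particular, the bound becomes a constant when $q=O(1/r)$.

### C. Data Model

The adjacency matrix $\mathbf A\in\{0,1\}^{N\times N}$ is symmetric with unit diagonal, so each node is its own neighbor. For a nonempty node set $C$, let
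$$d(v,C)=\frac1{|C|}\sum_{u\in C}a_{uv}.$$
We call $C$ a *community* if $d(v,C)\ge p$ for all $v\in C$ and $d(v,C)\le q$ for all $v\notin C$. A partition of the nodes is *valid* if it consists of at most $r$ communities, which we call its *clusters*.

**Data Model 1.** *Fix $p\in(1/2,1)$, and let $r\ge2$ and $0<q<p-1/2$. An adversary chooses a graph and a valid partition $\mathcal P$. A sampler receives $\mathbf A,p,q,r$ and returns a nonempty, possibly random, node set $\mathcal I$ of size $N'$.*

For $\beta\ge1$, the sketch $\mathcal I$ is *$\beta$-balanced* for $\mathcal P$ if every cluster contains at least $N'/(\beta r)$ of its nodes.

**Remark 1.** The degree of a node in a cluster $C$ lies between $p|C|$ and $|C|+qN$. Inverse-degree sampling therefore gives each cluster probability at least $p/(r(1+qf))$. Up to a constant, this is the bound of [1].

The model also covers random graphs. Consider a fully observed SBM with constant internal density $p_0>p$, external density $q_0$, and $n_{\min}=\omega(\log N)$. By Chernoff bounds, its planted partition is valid with high probability for some $q=2q_0+O(\log N/n_{\min})$. The small-$q$ regime of [1], where $q_0=O(1/f)$ and $n_{\min}=\Omega(r\log^3N)$, thus has $\kappa=O(1)$.

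### D. Notation

Logarithms are natural and $[n]=\{1,\dots,n\}$. Implicit constants may depend on $p$, and on $\epsilon$ where it appears. We set
$$\kappa=qr,\qquad \delta=2p-1,\qquad \theta=\max\{q/\delta,\,1/r\},\qquad H=2\theta r.$$
Note that $2\le H=O(\kappa+1)$. For a node set $R$, we define the thresholds $\tau_i=|R|/(rH^i)$ for $i=1,2,3$.

## III. Structure of the Proposed Sampler

The sampler first finds valid partitions and then draws nodes from their clusters. It is thus more involved than inverse-degree sampling. The main point is that a partition can be found by guessing only a small number of its clusters. Proofs are in Appendix A.

### A. Overlap of Communities

We start from an overlap bound of the kind studied in [7].

**Lemma 1 (Overlap).** *Distinct communities satisfy $|C\cap D|\le(q/\delta)\min\{|C|,|D|\}$.*

A community outside $\mathcal P$ must therefore conflict with many clusters that are not much smaller than itself.

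**Lemma 2 (Spreading).** *Let $R$ be a union of clusters of a valid partition $\mathcal P$, and let $C\subseteq R$ be a community not in $\mathcal P$. Then $|C|\le\theta|R|$. If $|C|\ge\tau_i$ with $i\in\{1,2\}$, then $C$ meets at least $1/(2\theta)$ clusters of size at least $\tau_{i+1}$.*

### B. Candidate Generation

Algorithm 1 follows the scheme of [9]. Its analysis tracks the benefit of a small $q$.

> **Algorithm 1: Growing a candidate**
>
> **Input:** A node set $R$, a node $v\in R$, and an integer $s$.
>
> 1. Draw $s$ independent uniform neighbors of $v$ in $R$.
> 2. Let $Y$ consist of the nodes of $R$ adjacent to at least $\alpha s$ of these draws, where $\alpha=3\delta/(4p)$.
> 3. Return $\{w\in R:d(w,Y)\ge(p+q)/2\}$, or nothing if $Y=\emptyset$.

**Lemma 3 (Candidates).** *For each $T\ge2$ there is an integer $s=O(1+\log T/\log(1/q))$ with the following property. Let $C\subseteq R$ be a community whose nodes each have at most $T|C|$ neighbors in $R$. For every $v\in C$, Algorithm 1 returns $C$ with probability at least $1/\Delta$, where $\Delta=2(2T)^s$.*

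From now on, we take $T=H^4$ with the corresponding $s$ and $\Delta$. We also set $\Gamma=T\Delta$ and $\ell=\lceil\log(2\Gamma)\rceil$.

### C. Selecting the Clusters

Algorithm 2 guesses a few true clusters, called *witnesses*. These eliminate most false candidates, much as fingerprints do in the graph container method [12]. The remaining false candidates are recognized by their many conflicts.

> **Algorithm 2: Drawing a valid partition**
>
> Start with $R$ equal to the set of all nodes. While $R\ne\emptyset$, perform at most $r$ iterations of the following steps.
>
> 1. Run Algorithm 1 from $\lceil rH^3\Delta\log(2r^2)\rceil$ independent uniform nodes of $R$. Let $\mathcal U$ be the set of outputs that are communities of size at least $\tau_3$. Fail if $\mathcal U=\emptyset$.
> 2. If some $C\in\mathcal U$ has $|C|>\theta|R|$, accept one such set, remove it from $R$, and start the next iteration.
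> 3. Draw $g$ uniformly from $\{1,\dots,\lceil H\rceil\}$, and draw $g\ell$ independent uniform witnesses from $\mathcal U$. A *survivor* is a member of $\mathcal U$, of size at least $\tau_2$, that is equal to or disjoint from each witness.
> 4. Accept every survivor of size at least $\tau_1$ that meets fewer than $1/(2\theta)$ other survivors. Remove these sets from $R$.
>
> **Output:** The accepted sets if they form a valid partition, and failure otherwise.

**Theorem 4.** *Under Data Model 1, Algorithm 2 returns each valid partition with probability at least $1/L$, where $L=2(2\lceil H\rceil\Gamma^\ell)^{6H}$. Hence there are at most $L$ valid partitions. Moreover,*
$$\log L=O\!\left((\kappa+1)\log^2(\kappa+2)\left[1+\frac{\log(\kappa+2)}{\log(1/q)}\right]^2\right).\tag{1}$$
*In particular, $L=O(1)$ if $q=O(1/r)$, and the bracket is $O(1)$ if $q\le r^{-\epsilon}$.*

**Corollary 5 (Balanced sketches).** *Under Data Model 1:*

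1. *Some sampler is $1$-balanced for $\mathcal P$ with probability at least $1/L$.*
2. *For each integer $b\ge1$, a single sketch of at most $brL$ nodes contains at least $b$ nodes from each cluster of every valid partition with $n_{\min}\ge b$. It is $L$-balanced for all these partitions.*

## IV. Limits for Arbitrary Samplers

We now construct graphs on which no sampler can do much better. Proofs are in Appendix B.

### A. From Set Systems to Graphs

Let $\Omega$ be a finite set of *cells* with positive integer weights $\mu$. Consider a finite family of nonempty *blocks* $B\subseteq\Omega$. Each block has a positive integer $m_B$ and a symmetric relation $E_B\subseteq B\times B$. We write $E_B(u)$ for the set of cells related to $u$, which is empty if $u\notin B$.

Let $X$ be a finite set with maps $\phi_B:X\to[m_B]$ that are uniform and pairwise independent at a uniform point of $X$. The coordinate maps on $\prod_B[m_B]$ are one choice.

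The *lifted graph* has nodes $(u,i,x)$ with $u\in\Omega$, $i\in[\mu(u)]$, and $x\in X$. Besides the loops, it joins $(u,i,x)$ to $(u',i',x')$ whenever some block has $(u,u')\in E_B$ and $\phi_B(x)=\phi_B(x')$. Define
$$C_{B,c}=\{(u,i,x):u\in B,\ \phi_B(x)=c\}.$$

**Lemma 6 (Lifting).** *Suppose that every block $D$ satisfies*
$$\mu(E_D(u))\ge p\,\mu(D)\qquad\text{for all }u\in D,\tag{2}$$
$$\sum_{B\ne D}\frac{\mu(E_B(u)\cap D)}{m_B}\le q\,\mu(D)\qquad\text{for all }u\in\Omega.\tag{3}$$
*Then every $C_{D,c}$ is a community. Hence each partition of $\Omega$ into blocks with $\sum m_B\le r$ gives a valid partition of the lifted graph.*

### B. Sketch Size

The first construction hides the small clusters at one leaf of a tree.

**Theorem 7.** *Let $p,q,r$ be as in Data Model 1, and let $a\ge2$ be an integer. Set $\lambda=\lceil1/(1-p)\rceil$, and suppose that*
$$\nu=\left\lfloor\frac{r}{2\lceil a/q\rceil}\right\rfloor\ge1.$$
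*There are a graph and $a^\nu$ valid partitions of it, each with exactly $r$ clusters and $f\le2r(\lambda a)^\nu$, with the following property. If $\mathcal P$ is uniform among them, every sampler is $\beta$-balanced with probability at most $2\beta a^{-\nu}$. A sampler using at most $N'$ nodes meets all clusters with probability at most $2N'/(ra^\nu)$.*

**Remark 2.** For $a=2$ we have $\nu\ge\lfloor\kappa/6\rfloor$. With Corollary 5, this shows that $O(1)$-balance can be guaranteed with probability bounded away from zero if and only if $q=O(1/r)$.

For any $\xi\in(0,1)$, a large constant $a$ gives $a^\nu\ge(f/(2r))^{1-\xi}$. On these graphs, every sampler needs $\Omega(r^\xi f^{1-\xi})$ nodes to meet all clusters with probability $1/2$. Uniform sampling needs $O(f\log r)$, so little can be gained over it.

### C. Probability of Balance

The tree gives an exponent linear in $\kappa$. A second construction shows that both logarithmic factors in Theorem 4 are needed.

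**Theorem 8.** *Fix $p\in(1/2,1)$. Suppose that $q\le1/\log r$ and that $\kappa$ is sufficiently large. There are a graph and a distribution on its valid partitions under which every sampler is $\kappa^{1/100}$-balanced with probability at most $\exp(-\Omega(\kappa\log^2\kappa))$.*

**Remark 3.** Let $q\le r^{-\epsilon}$ with $\kappa$ large. For every $1\le\beta\le\kappa^{1/100}$, Corollary 5 and Theorem 8 determine the optimal worst-case probability of $\beta$-balance:
$$\exp\!\big(-\Theta(\kappa\log^2\kappa)\big).$$

The construction explains the exponent. Its partitions correspond to perfect matchings in a locally sparse hypergraph with edges of size $h=\Theta(\log\kappa)$. Each edge carries $h$ bits but uses only $\Theta(1/(qh))$ clusters. Thus $r$ clusters carry $\Theta(\kappa h^2)$ bits.

## V. Computational Complexity

Repeating Algorithm 2 makes Corollary 5 constructive. If the density conditions hold with some slack, only a sample of the columns has to be read. Proofs are in Appendix C.

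**Proposition 9.** *Under Data Model 1, all valid partitions can be listed in time $(rLN)^{O(1)}$ with probability at least $1-1/N$.*

*Given $0<\eta\le q$, one can instead read $Q=(rL/\eta)^{O(1)}\log^2N$ adaptively chosen columns, in time $O(NQ)$. With the same probability, the resulting list contains only valid partitions and includes every partition that is valid for $(p+\eta,q-\eta)$.*

For $q=O(1/r)$ and $\eta=\Omega(1/r)$, this is $\mathrm{poly}(r)\log^2N$ columns, whatever the cluster sizes.

Theorems 7 and 8 exploit the existence of several valid partitions. One might hope that the difficulty disappears if the sampler is allowed to choose among them. The same exponent then appears in the running time.

We use rETH in the following form: for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $M$ clauses in time $O(2^{c_0M})$. By the sparsification lemma [13], this is equivalent to the usual form in terms of variables.

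**Theorem 10.** *Assume rETH. Fix $p\in(1/2,1)$ and a rational $\epsilon\in(0,1)$, and let $q=r^{-\epsilon}$. For some $c>0$, no algorithm running in time $\exp(c\kappa\log^2\kappa)\,\mathrm{poly}(N)$ can perform the following task. Given $r$ and a graph that has a valid partition, return with probability at least $1/2$ a sketch that is $\kappa^c$-balanced for at least one valid partition.*

## VI. Conclusion

In Data Model 1, the range in which sketches can be balanced extends from $q=O(1/f)$ to $q=O(1/r)$, and no further. For large $\kappa$ and $q\le r^{-\epsilon}$, the exponent $\kappa\log^2\kappa$ determines the optimal probability of balance. Under rETH, it also determines the running time at $q=r^{-\epsilon}$. We have not closed the gap between $\kappa$ and $\kappa\log^2\kappa$ in the exponent of the sketch size.

## Appendix A: Proofs for the Sampler

**Proof of Lemma 1.** Assume $|C|\le|D|$, and let $K=C\cap D$ and $y=|K|/|D|$. There is a node in $D\setminus C$. Counting its neighbors in $D$ gives $p|D|\le(1-y)|D|+q|C|$, so $y\le1-p+q<1/2$.

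Each node of $K$ has at least $(p-y)|D|$ neighbors in $D\setminus C$. Each node of $D\setminus C$ has at most $q|C|$ neighbors in $K$. Hence
$$|K|(p-y)|D|\le q|C|(1-y)|D|.$$
The function $(1-y)/(p-y)$ is increasing on $[0,1/2]$ and equals $1/\delta$ at $1/2$. Thus $|K|\le q|C|/\delta$. ∎

**Proof of Lemma 2.** Summing $|C\cap D|\le\theta|D|$ over the clusters $D\subseteq R$ gives the first claim.

The clusters smaller than $\tau_{i+1}$ together contain at most $r\theta\tau_{i+1}=\tau_i/2\le|C|/2$ nodes of $C$. Every other cluster contains at most $\theta|C|$ nodes of $C$, which gives the second claim. ∎

**Proof of Lemma 3.** Let $Z$ be the set of neighbors of $v$ in $C$, so that $|Z|\ge p|C|$. All $s$ draws lie in $Z$ with probability at least $(p/T)^s\ge(2T)^{-s}$. Condition on this event. The draws are then independent and uniform in $Z$.

For $w\in C$, we have $d(w,Z)\ge1-(1-p)/p=\delta/p\ge\alpha+\delta/4$. Hoeffding's inequality gives
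$$\mathbb E|C\setminus Y|\le e^{-\delta^2s/8}|C|.$$

For $w\in R\setminus C$, let $t_w=d(w,Z)/\alpha$. Since $d(w,Z)\le q/p$, we have $t_w\le4q/(3\delta)<2/3$. Let $\psi(t)=te^{1-t}$, which is increasing on $[0,1]$, and let $\psi_0=\psi(4q/(3\delta))$. For $\alpha s\ge1$, the Chernoff bound gives
$$\mathbb P(w\in Y)\le\psi(t_w)^{\alpha s}\le e\,t_w\,\psi_0^{\alpha s-1}.$$
The sum $\sum_{w\in R}d(w,Z)$ is the average number of neighbors in $R$ of a node of $Z$, so it is at most $T|C|$. Therefore
$$\frac{\mathbb E|Y\triangle C|}{|C|}\le e^{-\delta^2s/8}+\frac{eT}{\alpha}\psi_0^{\alpha s-1}.\tag{4}$$

Choose the least integer $s\ge1/\alpha$ for which the right side is at most $1/16$. Since $\psi_0\le\min\{\psi(2/3),4eq/(3\delta)\}$ and $\psi(2/3)<1$, we have $\log(1/\psi_0)=\Omega(\log(1/q))$. Thus $s$ has the stated order.

By Markov's inequality, $|Y\triangle C|\le|C|/8$ with conditional probability at least $1/2$. The uniform distributions on $Y$ and $C$ are then within total variation distance $1/8$, so
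$$|d(w,Y)-d(w,C)|\le1/8\quad\text{for every }w.\tag{5}$$
Since $(p-q)/2>1/4$, Step 3 returns $C$. ∎

**Proof of Theorem 4.** Fix a valid partition $\mathcal P$. Consider an iteration in which $R$ is a union of its clusters.

*Case 1: The largest cluster $C\subseteq R$ has $|C|>\theta|R|$.* Each node of $C$ has at most $|C|+q|R|\le2|C|$ neighbors in $R$. By Lemma 3, each trial in Step 1 returns $C$ with probability at least $1/(r\Delta)$. So, with probability at least $1-1/(2r)$, Step 2 accepts a set. That set belongs to $\mathcal P$ by Lemma 2. We call such an iteration *good*.

*Case 2: Every cluster in $R$ has size at most $\theta|R|$.* By Lemma 2, Step 2 accepts nothing. Every node has at most $(\theta+q)|R|\le2\theta|R|=T\tau_3$ neighbors in $R$. Lemma 3 therefore applies to every community in $R$ of size at least $\tau_3$. One trial returns any given such community with probability at least
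$$\frac{\tau_3}{|R|\Delta}=\frac1{rH^3\Delta}.$$
These events are disjoint, so
$$|\mathcal U|\le rH^3\Delta=\Gamma/(2\theta).\tag{6}$$

Let $\mathcal M$ be the set of clusters in $R$ of size at least $\tau_3$. Each is missed by Step 1 with probability at most $1/(2r^2)$. Thus $\mathcal M\subseteq\mathcal U$ with probability at least $1-1/(2r)$. Condition on any such $\mathcal U$.

The members of $\mathcal M$ cover at least $|R|-r\tau_3\ge|R|/2$ nodes, so $1\le2\theta|\mathcal M|\le H$. Let
$$g_R=\lceil2\theta|\mathcal M|\rceil\le4\theta|\mathcal M|.$$
By (6), $|\mathcal M|/|\mathcal U|\ge1/\Gamma$. With probability at least $\Gamma^{-g_R\ell}/\lceil H\rceil$, the algorithm draws $g=g_R$ and all witnesses lie in $\mathcal M$. Condition on this as well. The witnesses are now independent and uniform in $\mathcal M$, and every cluster in $R$ of size at least $\tau_2$ survives.

Call a candidate *false* if it is not in $\mathcal P$. By Lemma 2, a false candidate of size at least $\tau_2$ survives with probability at most
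$$\left(1-\frac1{2\theta|\mathcal M|}\right)^{g_R\ell}\le e^{-\ell}\le\frac1{2\Gamma}.$$
By (6), the expected number of false survivors is at most $1/(4\theta)$. With probability at least $1/2$, there are fewer than $1/(2\theta)$ of them.

In that event, every true cluster meets fewer than $1/(2\theta)$ other survivors, because it meets only false ones. A false survivor of size at least $\tau_1$ meets at least $1/(2\theta)$ clusters of size at least $\tau_2$, and all of these survive. Step 4 therefore accepts exactly the clusters in $R$ of size at least $\tau_1$. We call this outcome *good*. Its probability is at least
$$\left(1-\frac1{2r}\right)\left(2\lceil H\rceil\Gamma^\ell\right)^{-g_R}.\tag{7}$$

*Combining the iterations.* A good Case 2 iteration leaves at most $r\tau_1=|R|/H$ nodes. In particular, every good iteration removes a cluster, so at most $r$ are needed.

All three thresholds also fall by a factor of at least $H$ after a good Case 2 iteration. A cluster in $\mathcal M$ is consequently removed no later than the second subsequent Case 2 iteration. It thus belongs to $\mathcal M$ at most three times. Along every sequence of good iterations,
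$$\sum g_R\le4\theta\cdot3r=6H.$$

The probability bounds hold conditionally on any good history. Their product along each good sequence is at least
$$\left(1-\frac1{2r}\right)^r(2\lceil H\rceil\Gamma^\ell)^{-6H}\ge\frac1L.$$
Backward induction on the iterations shows that $\mathcal P$ is returned with at least this probability.

Finally, $\log L=O(H\log^2\Gamma)$ and $\log\Gamma=O(s\log H)$, which gives (1). ∎

**Proof of Corollary 5.** For the first part, choose a valid partition uniformly and take equally many nodes from each of its clusters. For the second, take $\min\{b,|C|\}$ nodes from each cluster $C$ of each valid partition. ∎

## Appendix B: Proofs for the Lower Bounds

**Proof of Lemma 6.** Condition (2) gives the internal density.

Let $v=(u,i,x)\notin C_{D,c}$. The block $D$ creates no edge from $v$ to $C_{D,c}$. For a uniform node $(u',i',x')$ of $C_{D,c}$, the cell $u'$ has distribution proportional to $\mu$ on $D$. For $B\ne D$, the label $\phi_B(x')$ is uniform and independent of $u'$. Thus $B$ joins the two nodes with probability
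$$\frac{\mu(E_B(u)\cap D)}{m_B\,\mu(D)}.$$
A union bound and (3) give $d(v,C_{D,c})\le q$. ∎

**Proof of Theorem 7.** Let $m=\lceil a/q\rceil$ and $m'=r-\nu m$, so that $m'\ge r/2\ge m$. The cells are the vertices of a complete $a$-ary tree of depth $\nu$. A cell at depth $i$ has weight $(\lambda a)^{\nu-i}$. The subtree $\Omega_t$ rooted at $t$ satisfies
$$\mu(\Omega_t)\le\mu(t)\sum_{i\ge0}\lambda^{-i}\le\mu(t)/p.\tag{8}$$

For each cell $t$ and child $t'$, introduce the block $\Omega_t\setminus\Omega_{t'}$ with $m_B=m$. For each leaf $t$, introduce the block $\{t\}$ with $m_B=m'$. In both cases, call $t$ the *top* of the block. Let $E_B$ consist of all pairs in $B\times B$ with at least one entry equal to the top.

Condition (2) follows from (8). A pair of cells lies in at most $a$ relations, since the top must be the higher of the two cells. The left side of (3) is therefore at most $a\mu(D)/m\le q\mu(D)$.

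A root-to-leaf path $t_0,\dots,t_\nu$ partitions the cells into the blocks $\Omega_{t_i}\setminus\Omega_{t_{i+1}}$ and $\{t_\nu\}$. By Lemma 6, this gives a valid partition with $\nu m+m'=r$ clusters. Every cluster has at least $|X|/r$ nodes, and $N\le2(\lambda a)^\nu|X|$ by (8). This bounds $f$.

The nodes over $t_\nu$ form $m'\ge r/2$ clusters. A $\beta$-balanced sketch must place at least $N'/(2\beta)$ nodes there, and a fixed sketch does so for at most $2\beta$ leaves. Meeting all clusters requires at least $r/2$ nodes there, which is possible for at most $2N'/r$ leaves. The sketch is independent of the uniformly chosen leaf, so both bounds follow. ∎

### The Matching Construction

Theorems 8 and 10 share one construction. Assume that $q\le1/\log r$ and that $\kappa$ is large. Since $r\ge\kappa$, the density $q$ is then as small as needed.

Set $h=\lfloor(\log\kappa)/20\rfloor$. Let $m$ be the least power of two with $m\ge5/(qh)$, and let $k=\lfloor r/(2m)\rfloor$. Since $qh\le1$, we have $m\le10/(qh)$. Hence
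$$k=\Theta(\kappa\log\kappa),\qquad k\ge\kappa,\qquad 2km\le r\le4km.\tag{9}$$

We use the following terms.

- A *point* is an element of $[h]\times[k]$. A *transversal* is a set of $h$ points with distinct first coordinates.
- An *item* is a pair $(S,z)$, where $S$ is a transversal and $z\in\{0,1\}^h$ is a word. Its *group* is the index $i$ with $(1,i)\in S$.
- A *matching* is a set of $k$ items whose transversals partition the points. It *realizes* $(z_1,\dots,z_k)$ if its item in group $i$ has word $z_i$ for every $i$.
- A family of items is *sparse* if no two vertices of its point–item incidence graph are joined by three distinct paths of length at most four.

We need the theorem of Frankston, Kahn, Narayanan, and Park [14] in the following form. There is an absolute constant $K_0$ with this property. Let $\mathcal F$ be a nonempty family of $k$-subsets of a finite set, with $k\ge2$. Suppose every set $S$ is contained in at most a fraction $\sigma^{-|S|}$ of its members. If each element is kept independently with probability $\pi\ge K_0(\log k)/\sigma$, then the kept elements contain a member of $\mathcal F$ with probability at least $1/2$.

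**Lemma 11.** *Keep each item independently with probability $\pi=3^h/k^{h-1}$, and fix $(z_1,\dots,z_k)$. With probability at least $1/3$, the resulting family is sparse, has at most $10\cdot6^hk$ items, and contains a matching that realizes $(z_1,\dots,z_k)$.*

**Proof.** For each transversal, consider the item carrying the word prescribed for its group. These items are kept independently with probability $\pi$. Any $j$ disjoint transversals belong to a fraction
$$\big((k-j)!/k!\big)^{h-1}\le(e/k)^{j(h-1)}$$
of all partitions into transversals. Apply [14] with $\sigma=(k/e)^{h-1}$. Since $3^h\ge K_0e^{h-1}\log k$ for large $\kappa$, the required matching exists with probability at least $1/2$.

The expected number of items is $6^hk$, so the size bound fails with probability at most $1/10$.

If sparsity fails, the three paths form a connected subgraph with $v\le11$ vertices. It has at least $v+1$ edges, because a graph with at most one cycle has at most two paths between any two vertices. There are $O(1)$ possible shapes for this subgraph.

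Each point vertex has at most $hk\le6^hk$ choices. Given the points, an item vertex of degree $d$ has at most $2^hk^{h-d}$ choices, each kept with probability $\pi$. It contributes a factor of at most $6^hk^{1-d}$. The expected number of copies of each shape is therefore at most
$$(6^hk)^vk^{-(v+1)}\le6^{11h}/k\le\kappa^{-0.01}.$$
All three properties hold with probability at least $1/2-1/10-o(1)$. ∎

For the computational bound, we also need constraints between items. A *link* is an object attached to some items, all drawn from at most two groups. A matching is *admissible* if each link is attached to exactly one of its items.

**Lemma 12.** *Given a sparse family of $n\ge1$ items and $t\ge0$ links, one can construct in time $\mathrm{poly}(n,t,r)$ a graph with disjoint node sets $V_1,\dots,V_n$ such that:*

1. *Each admissible matching $J\subseteq[n]$ gives a valid partition $\mathcal P_J$ in which every $V_j$, $j\in J$, is a union of $m$ clusters.*
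2. *If an admissible matching exists, then every valid partition is of this form.*

**Proof.** Let $S_j$ be the transversal of item $j$, and let $W=nt+1$. For every point $u$ and every $l\in\{0,\dots,n\}$, create an *ordinary* cell $(u,l)$ of weight $W$. Each link is a cell of weight one. Item $j$ has two disjoint blocks,
$$B_j=\big(S_j\times(\{0,\dots,n\}\setminus\{j\})\big)\cup\{\text{links attached to }j\},\qquad B_j^*=S_j\times\{j\}.$$

In a block of item $j$, the *base* of $(u,l)$ is $u$. The base of a link is $(1,i)$, where $i$ is the group of $j$. Over all blocks, each cell has at most two bases. Two cells are related in a block exactly when their bases there differ. In particular, two links are never related.

Set $m_B=m$ for all blocks. Take $X$ to be a vector space over $\mathbb F_m$, and take the $\phi_B$ to be pairwise linearly independent linear forms. This is possible with $|X|\le2nm^2$, so the lifted graph has polynomial size. Let $V_j$ consist of the nodes over $B_j^*$. These sets are disjoint.

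*Part 1.* In any block $D$, the ordinary cells with a given base have total weight at most $\mu(D)/h$. Also, $t\le nt\le W\le\mu(D)/h$. Each cell of $D$ is thus related to weight at least $(1-2/h)\mu(D)$, which proves (2) for large $\kappa$.

For (3), fix a cell $y$ and a block $D$ of item $j$. Suppose a block $B\ne D$ relates $y$ to an ordinary cell of $D$ with base $u'$. Then $B$ belongs to an item $l\ne j$. If $u$ is the base of $y$ in $B$, then $u,l,u',j$ is a path in the incidence graph.

There are at most two choices of $u$, and sparsity allows at most two paths for each. A path determines $B$, since the two blocks of item $l$ are disjoint. Each path accounts for weight at most $\mu(D)/h$. The links of $D$ contribute at most $nt\le\mu(D)/h$ over all blocks. The left side of (3) is therefore at most $5\mu(D)/(hm)\le q\mu(D)$.

If $J$ is admissible, the blocks $B_j$ and $B_j^*$ with $j\in J$ partition the cells. Lemma 6 and $2km\le r$ give Part 1.

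*Part 2.* Call the communities $C_{B,c}$ *canonical*. They cover all nodes, because an admissible matching exists. Suppose $C$ is a community that is not canonical. By Lemma 1, each canonical community contains at most $(q/\delta)|C|$ of its nodes. In particular, $|C|\ge2$.

Choose $v\in C$, lying over a link if possible. All neighbors of $v$ in $C\setminus\{v\}$ then lie over ordinary cells. Since $p|C|>1$, there is such a neighbor $v'$. Its base $u'$ is not a base of $v$. This is immediate if $v$ is ordinary. If $v$ lies over a link, it holds because the first coordinate of $u'$ is not $1$.

Let $w\in C\setminus\{v,v'\}$ be a common neighbor of $v$ and $v'$, with base $u''$. Suppose item $l$ creates the edge $vw$, with $v$ having base $u$, and item $l'$ creates $wv'$. The incidence graph contains the path $u,l,u'$ if $l=l'$, and the path $u,l,u'',l',u'$ otherwise. Sparsity leaves at most four possibilities for $l$.

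For each of them, $w$ lies in the unique canonical community of item $l$ that contains $v$. One further canonical community contains both $v$ and $v'$. Thus $v$ and $v'$ have at most $5(q/\delta)|C|$ common neighbors in $C$. They must have at least $(2p-1)|C|=\delta|C|$, a contradiction when $q<\delta^2/5$. Every community is therefore canonical.

By pairwise independence, canonical communities from distinct intersecting blocks intersect. So the blocks used by a valid partition are disjoint, they cover the cells, and all $m$ parts of each are used. Covering the cells $(u,0)$ forces $J=\{j:B_j\text{ is used}\}$ to be a matching. Covering each link once makes it admissible. The remaining cells force exactly the blocks $B_j^*$ with $j\in J$. ∎

A balanced sketch reveals a great deal about $J$. If $\mathcal I$ is $\beta$-balanced for $\mathcal P_J$, then Part 1 and (9) give
$$J\subseteq F(\mathcal I):=\left\{j:|\mathcal I\cap V_j|\ge\frac{N'}{4\beta k}\right\}.\tag{10}$$
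The sets $V_j$ are disjoint, so $|F(\mathcal I)|\le4\beta k$. Hence $F(\mathcal I)$ has at most $(4e\beta)^k$ subsets of size $k$.

**Proof of Theorem 8.** Average Lemma 11 over the $2^{hk}$ vectors of words. Some sparse family realizes at least $2^{hk}/3$ of them, and so has at least that many matchings. Apply Lemma 12 with no links, and choose the matching $J$ uniformly.

By (10), any fixed sketch is $\beta$-balanced for $\mathcal P_J$ with probability at most $3(4e\beta\,2^{-h})^k$. The same holds for a random sketch, since it is independent of $J$.

For $\beta=\kappa^{1/100}$ and large $\kappa$, we have $4e\beta\le2^{h/2}$, because $1/100<(\log2)/40$. By (9), the probability is at most
$$3\cdot2^{-hk/2}=\exp(-\Omega(\kappa\log^2\kappa)).\qquad\blacksquare$$

## Appendix C: Proofs for Computational Complexity

**Proof of Proposition 9.** Run Algorithm 2 independently $\lceil L\log(2NL)\rceil$ times. By Theorem 4, some valid partition is missed with probability at most $1/(2N)$. Each run takes time $(rLN)^{O(1)}$.

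For the second claim, observe that Algorithm 1 reads $s+1$ columns directly. Every other access to the graph computes a density vector $d(\cdot,Z)$, either in its Step 3 or when testing a candidate. There are $(rL)^{O(1)}\log N$ such computations in total.

Estimate each vector from $O(\eta^{-2}\log(NrL))$ fresh uniform columns indexed by $Z$. By Hoeffding's inequality, all entries of all estimates have error at most $\eta/4\le1/8$, except with probability $1/(2N)$. By (5), such errors do not affect Lemma 3.

Let a candidate pass the community test if its estimated densities are at least $p+\eta/2$ inside and at most $q-\eta/2$ outside. With accurate estimates, every passing set is a community, and every $(p+\eta,q-\eta)$-community passes. These are the only properties of the test needed in the proof of Theorem 4 when $\mathcal P$ has slack $\eta$.

To avoid conditioning on accuracy, apply that proof to an idealized run in which every inaccurate estimate is replaced by its true value. The actual and idealized runs agree except with probability $1/(2N)$. The column and time bounds follow by counting the operations above, with $O(N)$ time per column or set comparison. ∎

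**Proof of Theorem 10.** Suppose such an algorithm exists, and take a 3-SAT formula with a large number $M$ of clauses. Choose the least sufficiently large $r$ for which $k\lfloor h/3\rfloor\ge M$. By (9),
$$M=\Theta(hk)=\Theta(\kappa\log^2\kappa).$$
Since $\kappa=r^{1-\epsilon}$, we have $r=\mathrm{poly}(M)$.

Divide the clauses into $k$ groups of at most $\lfloor h/3\rfloor$ clauses. Each group involves at most $h$ variables. Read the word of an item in group $i$ as an assignment to the variables of that group, ignoring unused bits.

Draw the family of Lemma 11, which takes time $\exp(O(\log^2M))$. Abort if it is too large or not sparse. Delete every item whose word violates a clause of its group, and abort if none remains. Deletion preserves sparsity.

For each variable shared by groups $i<i'$, create a link. Attach it to the items of group $i$ that set the variable to one, and to the items of group $i'$ that set it to zero. A matching covers this link exactly once if and only if its two items agree on the variable. Every admissible matching therefore describes a satisfying assignment.

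Suppose the formula is satisfiable. Apply Lemma 11 to the words of a fixed satisfying assignment. With probability at least $1/3$, we do not abort and an admissible matching exists.

Build the graph of Lemma 12, which has $\mathrm{poly}(M)$ nodes, and run the assumed algorithm for its allotted time. When an admissible matching exists, the sketch is $\kappa^c$-balanced for some valid partition with probability at least $1/2$. By Part 2 of Lemma 12, that partition is $\mathcal P_J$ for an admissible $J$.

Now test every $k$-subset of $F(\mathcal I)$, with $\beta=\kappa^c$, and accept if one is an admissible matching. By (10), a satisfiable formula is accepted with probability at least $1/6$. An unsatisfiable formula is never accepted. A constant number of repetitions gives a bounded-error algorithm with running time
$$e^{O(\log^2M)}+\left[e^{c\kappa\log^2\kappa}+(4e\kappa^c)^k\right]\mathrm{poly}(M)\le e^{C_1cM+o(M)},$$
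where $C_1$ does not depend on $c$. For small $c$, this contradicts rETH. ∎
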